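\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\newcommand{\ekl}{\eta_{\mathrm{KL}}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\gn}{\,|\,}
\newcommand{\eps}{\varepsilon}

\title{Obtaining Measure Concentration from Information Percolation}
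\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans and Schulman, and later Polyanskiy and Wu, bounded the flow of information through a Bayesian network by a percolation in which each node is open with probability equal to its relative entropy contraction coefficient. We show that this percolation also controls concentration of the joint law. A binary network of bounded degree, with transition probabilities bounded away from zero, satisfies the McDiarmid and Efron--Stein inequalities with dimension-free constants whenever the expected cluster size is bounded. The directed acyclic graph is otherwise arbitrary. For circuits of fan-out $D$ whose gates fail with probability $\eps$, it suffices that $D(1-2\eps)^2<1$. This is the Kesten--Stigum condition, and it is sharp; it was known to suffice on trees. For the Efron--Stein inequality our criterion is sharp on every graph. The results extend to all finite alphabets through a quadratic form of Doeblin's coefficient, and they cover measures for which entropy does not tensorize.
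\end{abstract}

\section{Introduction}
\subsection{Background}
Let $\mu$ be a distribution on $\X^n$. Say that $f:\X^n\to\R$ has \emph{bounded differences} $c=(c_1,\ldots,c_n)$ if changing the $v$th coordinate changes $f$ by at most $c_v$. When $\mu$ is a product measure, McDiarmid's inequality \cite{mcd}
\begin{equation}\label{eq:mcd}
\log \mu\, e^{f-\mu f}\le C\sum_v c_v^2
\end{equation}
holds for all such $f$ with $C=1/8$. Likewise the Efron--Stein inequality \cite{es}
\begin{equation}\label{eq:es}
\Var_\mu f\le C\sum_w \E_\mu\Var_\mu(f\gn X_u,\ u\ne w)
\end{equation}
holds for all $f$ with $C=1$. For dependent variables one would like to deduce these inequalities, with $C$ independent of $n$, from quantities that can be read off the individual transition kernels.

Marton \cite{marton} obtained Gaussian concentration for Markov chains whose kernels contract total variation by a factor $\theta<1$. Kontorovich \cite{kont} extended this to Markov trees of bounded or slowly growing width, and closed with the problem of reaching larger classes of directed acyclic graphical models. Shriver \cite{shriver} proved Gaussian concentration on trees with at most $D$ children per node when $D\theta^2<1$, and he too raised the question of Bayesian networks. His condition is sharp for the Ising model, where it is the Kesten--Stigum condition \cite{ks}. For the Ising model on a regular tree, (\ref{eq:es}) in this range is due to Berger, Kenyon, Mossel and Peres \cite{bkmp}, and the logarithmic Sobolev inequality to Martinelli, Sinclair and Weitz \cite{msw}.

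When nodes have several parents, the general tools are based on coupling. They include Dobrushin's condition \cite{kulske}, coupling and Wasserstein matrices \cite{cckr,krag}, disagreement percolation \cite{crv}, and, on lattices, finitary codings \cite{cgt}. If every node has at most $k$ parents and $D$ children, coupling the nodes one at a time gives (\ref{eq:mcd}) when $kD\theta^2<1$. For $k=D$ this is $D\theta<1$, far from the condition on trees.

Much more is known about the decay of information. Let $\ekl$ denote the factor by which a kernel contracts relative entropy. For a bit flipped with probability $\eps$ it equals $\theta^2$, where $\theta=1-2\eps$. Building on Evans and Schulman \cite{evs}, Polyanskiy and Wu \cite[Theorem 5]{pw} declare each node open with probability equal to its $\ekl$. They prove that the coefficient $\ekl$ of the channel from a source to a set of nodes is at most the probability of an open path between them. Makur and Singh \cite{ms} prove an analogue for Doeblin coefficients. These theorems bound what distant nodes know about one source. They say nothing directly about the fluctuations of a function of all the nodes.

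\subsection{Main results}
We show that subcritical information percolation implies concentration. The general statements need the definitions of Section \ref{sec:contr}, so we begin with an example.

In a \emph{noisy circuit}, each node computes an arbitrary Boolean function of at most $k$ earlier nodes, and its output is flipped independently with probability $\eps\in(0,1/2)$. Each output is read by at most $D$ nodes. Let $\mu$ be the joint law of all the outputs. We prove that if
\begin{equation}\label{eq:ks}
D(1-2\eps)^2<1,
\end{equation}
then $\mu$ satisfies (\ref{eq:es}) with $C=C(D,\eps)$ and (\ref{eq:mcd}) with $C=C(D,k,\eps)$. Nothing is assumed about size, depth, width or layering, and the threshold does not involve $k$. Both inequalities can fail when (\ref{eq:ks}) does. The space-time diagram of a noisy cellular automaton, on any graph of bounded degree, is a special case.

Our main result is Theorem \ref{thm:main}, which gives (\ref{eq:mcd}) for a Bayesian network in terms of its expected percolation cluster size. Theorem \ref{thm:es} does the same for (\ref{eq:es}), and Proposition \ref{prop:lower} is a converse to it on every graph. In both theorems a node is open with a probability $\gamma$ that equals $\ekl$ for binary variables, but may exceed it for larger alphabets. If the number of ancestors grows subexponentially, as on trees and lattices, then $\ekl$ suffices for every finite alphabet and entropy tensorizes (Theorem \ref{thm:ent}).

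On general graphs entropy need not tensorize under (\ref{eq:ks}), as Proposition \ref{prop:nolsi} shows. So Theorem \ref{thm:main} cannot be obtained from any criterion that passes through that property, as spectral independence does in \cite{clv}.

\begin{rem}
A kernel with coefficient $\gamma$ need not ignore its input with probability $1-\gamma$, so the percolation is not in general realized by a coupling. The main new step is to realize it in $L^2(\mu)$ instead: the indicator that a node is open is replaced by a signed function of the configuration. The surrounding martingale argument is modelled on the constrained Poincar\'e inequality of Martinelli and Toninelli \cite{mt} for product measures.
\end{rem}

Section \ref{sec:contr} collects the facts we need about coefficients and clusters. Sections \ref{sec:var} and \ref{sec:ent} treat variance and entropy, and Section \ref{sec:gauss} combines them. Section \ref{sec:sharp} gives the lower bounds.

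\subsection{Notation and definitions}
Let $\X$ be a finite set with at least two elements. Fix a directed graph on $V=\{1,\ldots,n\}$ whose edges go from smaller to larger nodes. We write $\pa(v)$ and $\ch(v)$ for parents and children, and $\ch(S)=\bigcup_{v\in S}\ch(v)$. Throughout, every node has at most $D\ge1$ children. The set of nodes reachable from $A$ by a directed path of length at most $\ell$ is $B_\ell(A)$; thus $B_0(A)=A$.

A \emph{Bayesian network} is a measure
\[
\mu(x)=\prod_{v\in V}p_v(x_v\gn x_{\pa(v)}),\qquad x\in\X^n.
\]
All kernels are assumed to have positive entries. The coordinates are $X_v$, and $X_{-w}$ stands for all of them except $X_w$. We put $\F_v=\sigma(X_1,\ldots,X_v)$. For any distribution $\nu$ on $\X^n$, we let $\nu_v$ be the conditional law of $X_v$ given $\F_{v-1}$. For $\mu$ this random law is $p_v(\cdot\gn X_{\pa(v)})$, which we also call $p_v$. We write $|c|^2=\sum_vc_v^2$ and $c(S)=\sum_{v\in S}c_v$.

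For distributions, $\nrm{a-p}=\frac12\sum_y|a(y)-p(y)|$ and $\KL{a}{p}=\sum_y a(y)\log(a(y)/p(y))$. Pinsker's inequality reads $2\nrm{a-p}^2\le\KL{a}{p}$. If $p\ge\beta$ pointwise, then
\begin{equation}\label{eq:div}
\KL{a}{p}\le\sum_y\frac{(a(y)-p(y))^2}{p(y)}\le\frac2\beta\nrm{a-p}^2\le\frac1\beta\KL{a}{p}.
\end{equation}

\section{Contraction and percolation}\label{sec:contr}
Let $P(y\gn x)$ be a kernel from a finite set to $\X$. Its coefficient $\ekl(P)$ is the least number such that $\KL{Pa}{Pb}\le\ekl(P)\KL{a}{b}$ for all input distributions $a,b$. By a theorem of Ahlswede and G\'acs \cite{ag} (see also \cite[Theorem 3]{pw}),
\begin{equation}\label{eq:ag}
\ekl(P)=\sup\frac{\Var \E[g(Y)\gn X]}{\Var g(Y)}.
\end{equation}
Here $Y$ is the output on input $X$, and the supremum is over laws of $X$ and nonconstant $g$.

Define the \emph{quadratic Doeblin coefficient} $\gamma(P)$ by
\begin{equation}\label{eq:gamma}
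\frac1{1-\gamma(P)}=\min_r\max_x\sum_{y\in\X}\frac{r(y)^2}{P(y\gn x)},
\end{equation}
where $r$ ranges over distributions on $\X$. The sum is the mean of $r(y)/P(y\gn x)$ under $r$. Taking the maximum of this ratio instead would give Doeblin's condition $P(\cdot\gn x)\ge(1-\gamma)r$.

\begin{lem}\label{lem:coef}
We have $\ekl(P)\le\gamma(P)\le1-\min_{x,y}P(y\gn x)$. If $\X=\{0,1\}$, and $a,b$ are the least and greatest values of $P(1\gn x)$, then
\[
\ekl(P)=\gamma(P)=\bigl(\sqrt{b(1-a)}-\sqrt{a(1-b)}\bigr)^2 .
\]
\end{lem}
\begin{proof}
Let $r$ attain the minimum in (\ref{eq:gamma}), and put $\gamma=\gamma(P)$. By Cauchy--Schwarz,
\[
\bigl(\E[g(Y)\gn X=x]-rg\bigr)^2\le\frac{\gamma}{1-\gamma}\Var(g(Y)\gn X=x).
\]
Averaging over $x$ gives $\Var\E[g\gn X]\le\frac\gamma{1-\gamma}(\Var g-\Var\E[g\gn X])$. By (\ref{eq:ag}), $\ekl(P)\le\gamma$. The upper bound on $\gamma$ follows by taking $r$ uniform.

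In the binary case write $a=\sin^2\alpha$ and $b=\sin^2\alpha'$, with $\alpha,\alpha'\in(0,\pi/2)$. Put $\sigma=\sqrt{a(1-a)}$, $\sigma'=\sqrt{b(1-b)}$, and
\[
\kappa=\frac{(b-a)^2}{(\sigma+\sigma')^2}=\tan^2(\alpha'-\alpha).
\]
Take $r(1)=(a\sigma'+b\sigma)/(\sigma+\sigma')$. The sum in (\ref{eq:gamma}) is convex in $P(1\gn x)$ and equals $1+\kappa$ at $a$ and at $b$. Hence $\gamma\le\kappa/(1+\kappa)=\sin^2(\alpha'-\alpha)$, which is the stated value. Conversely, give the inputs attaining $a$ and $b$ weights proportional to $\sigma'$ and $\sigma$. Then $\Var\E[Y\gn X]=\kappa\sigma\sigma'$ and $\E\Var(Y\gn X)=\sigma\sigma'$, so $\ekl(P)\ge\kappa/(1+\kappa)$.
\end{proof}

From now on, numbers $\gamma_v\in(0,1)$ are fixed. Declare each node $v$ \emph{open} independently with probability $\gamma_v$. The \emph{cluster} $\cC_v$ consists of $v$ and the nodes reachable from it by a directed path whose nodes after $v$ are all open. We fix a number $\chi$ such that
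\begin{equation}\label{eq:chi}
\E|\cC_v|\le\chi\qquad\text{for all }v\in V.
\end{equation}
For a noisy circuit, Lemma \ref{lem:coef} gives $\gamma(p_v)\le(1-2\eps)^2$. Under (\ref{eq:ks}) we may take $\gamma_v=(1-2\eps)^2$ and, by counting paths, $\chi=1/(1-D(1-2\eps)^2)$.

The next lemma uses standard percolation arguments; part (a) is the tree-graph bound of Aizenman and Newman \cite{an}.

\begin{lem}\label{lem:perc}
{\rm(a)} $\E|\cC_v|^2\le\chi^3$.

{\rm(b)} Let $s=1/(2D\chi)$. If each $\gamma_v$ is raised to $\gamma_v'=\gamma_v+s(1-\gamma_v)$, then the new clusters satisfy $\E|\cC_v'|\le2\chi$.
\end{lem}
\begin{proof}
(a) If $u,u'\in\cC_v$, let $w$ be the last common node of two open paths from $v$ to $u$ and to $u'$. The increasing events $w\in\cC_v$, $u\in\cC_w$ and $u'\in\cC_w$ are then witnessed by disjoint sets of nodes. By the van den Berg--Kesten inequality \cite{bk}, the probability of this is at most the product of the three probabilities. Sum over $u,u',w$.

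(b) Mark each node independently with probability $s$, and let the new open nodes be those that are open or marked. Suppose $u\in\cC_v'$. Put $w_0=v$, and let $w_1<\cdots<w_j$ be the marked nodes after $v$ on a witnessing path. Then $w_i\in\ch(\cC_{w_{i-1}})$ for each $i\ge1$, and $u\in\cC_{w_j}$. These events depend on disjoint intervals of nodes and not on the marks. Summing over $u$ and the $w_i$ gives $\E|\cC'_v|\le\sum_{j\ge0}(sD\chi)^j\chi=2\chi$.
\end{proof}

\section{Variance}\label{sec:var}
\subsection{Statement of result}
We treat the variance first, since the method is easiest to see there. Put
\[
m=\lceil4D^2\chi^3\rceil .
\]

\begin{thm}\label{thm:es}
Suppose that $\gamma(p_v)\le\gamma_v\le\gamma_*<1$ for all $v$, and that (\ref{eq:chi}) holds. Then every $f:\X^n\to\R$ satisfies
\[
\Var_\mu f\le4(m+1)^2\Bigl(\frac4{1-\gamma_*}\Bigr)^m\sum_{w\in V}\E_\mu\Var_\mu(f\gn X_{-w}).
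\]
\end{thm}

Thus the single-site Gibbs sampler for $\mu$ has relaxation time $O(n)$. The constant does not depend on the alphabet, the number of parents, or the smallest transition probability.

\subsection{Proof of Theorem \ref{thm:es}}
Choose distributions $r_u$ with $\sum_yr_u(y)^2/p_u(y\gn x)\le1/(1-\gamma_u)$ for every $x$. Define
\[
Z_u=1-(1-\gamma_u)\frac{r_u(X_u)}{p_u(X_u\gn X_{\pa(u)})},
\qquad
\zeta_u=\frac{Z_u-\gamma_u}{\sqrt{\gamma_u(1-\gamma_u)}}.
\]
The choice of $r_u$ gives
\begin{equation}\label{eq:zeta}
\E_\mu[\zeta_u\gn\F_{u-1}]=0,\qquad \E_\mu[\zeta_u^2\gn\F_{u-1}]\le1 .
\end{equation}
The variable $Z_u$ will stand in for the indicator $z_u$ that $u$ is open.

A function of the percolation has a unique representation as a multilinear polynomial $g(z)$. We write $\nrm g$ for its $L^2$ norm under the percolation measure, and expand
\[
g(z)=\sum_{U\subseteq V}\hat g(U)\prod_{u\in U}\frac{z_u-\gamma_u}{\sqrt{\gamma_u(1-\gamma_u)}},
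\qquad \nrm g^2=\sum_U\hat g(U)^2 .
\]
Substituting $Z$ for $z$ gives $g(Z)=\sum_U\hat g(U)\prod_{u\in U}\zeta_u$.

Let $v\le w$. A polynomial is \emph{of type} $(v,w)$ if it is a linear combination of products $\prod_{u>v}q_u(z_u)$ of affine functions in which
\begin{itemize}
\item $q_u=1-z_u$ for every $u\in\ch(w)$, and
\item $q_w=z_w-\gamma_w$, if $w>v$.
\end{itemize}
In the following lemmas, $(\xi_v)$ is any martingale difference sequence: $\xi_v$ is $\F_v$-measurable and $\E_\mu[\xi_v\gn\F_{v-1}]=0$.

\begin{lem}\label{lem:cancel}
If $g$ is of type $(v,w)$, then $\E_\mu[\xi_v\,g(Z)\gn X_{-w}]=0$.
\end{lem}
\begin{proof}
We may assume that $g$ is a single product. We must show that $\mu(x)\xi_v g(Z)$ sums to zero over $x_w$. For a child $u$ of $w$, the factors belonging to $u$ combine to
\[
p_u(x_u\gn x_{\pa(u)})(1-Z_u)=(1-\gamma_u)r_u(x_u),
\]
which does not depend on $x_w$. If $w=v$, the only factor still depending on $x_w$ is $p_v\xi_v$. If $w>v$, it is $p_w(Z_w-\gamma_w)=(1-\gamma_w)(p_w-r_w)$. Both sum to zero.
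\end{proof}

Subcriticality enters by showing that the constant $1$ is nearly a sum of such polynomials.

\begin{lem}\label{lem:unity}
For each $v$ there is an identity $1=R_v+\sum_{w\ge v}G_{v,w}$ of multilinear polynomials, with $G_{v,w}$ of type $(v,w)$, such that
\[
\nrm{R_v}^2\le\frac1{4(m+1)},\qquad
\sum_w\nrm{G_{v,w}}^2\le(m+1)\Bigl(\frac4{1-\gamma_*}\Bigr)^m .
\]
All these polynomials have degree at most $m$ and involve only variables in $B_m(v)\setminus\{v\}$. Moreover $G_{v,w}=0$ unless $w\in B_m(v)$.
\end{lem}
\begin{proof}
Let $R_v$ be the indicator that $|\ch(\cC_v)|>m$. By Lemma \ref{lem:perc}(a),
\[
\nrm{R_v}^2\le\frac{D^2\chi^3}{(m+1)^2}\le\frac1{4(m+1)}.
\]
We have
\begin{equation}\label{eq:clusters}
1-R_v=\sum_S\ \prod_{u\in S\setminus\{v\}}z_u\prod_{u\in\ch(S)\setminus S}(1-z_u),
\end{equation}
where $S$ runs over the possible values of $\cC_v$ with $|\ch(S)|\le m$. The variables in the term for $S$ are those of $\ch(S)\subseteq B_m(v)\setminus\{v\}$.

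There are at most $2^m$ terms. To see this, explore the cluster by always examining the smallest unexamined child of the part found so far. The sets $S$ then correspond to a prefix-free family of binary strings of length at most $m$.

Write $z_u=a_u+b_u$, where
\[
a_u=\frac{\gamma_u(1-z_u)}{1-\gamma_u},\qquad b_u=\frac{z_u-\gamma_u}{1-\gamma_u}.
\]
With all indices restricted to $S\setminus\{v\}$, telescoping gives
\[
\prod_uz_u=\prod_ua_u+\sum_w\Bigl(\prod_{u<w}z_u\Bigr)b_w\Bigl(\prod_{u>w}a_u\Bigr).
\]
Insert this into (\ref{eq:clusters}). A child of $w\in S$ is either a later element of $S$ or an element of $\ch(S)\setminus S$. So the first product yields a term of type $(v,v)$, and the summand indexed by $w$ yields a term of type $(v,w)$. Let $G_{v,w}$ be the sum over $S$ of the terms obtained for $w$.

Each term has at most $m$ factors, each of squared norm at most $1/(1-\gamma_*)$. There are at most $2^m$ terms for each $w$, and at most $(m+1)2^m$ in all. Cauchy--Schwarz gives the stated bound.
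\end{proof}

The clusters of different nodes can overlap heavily. The next lemma shows that the overlap costs only a factor depending on the degree of the polynomials.

\begin{lem}\label{lem:orth}
For each $v$, let $g_v$ be a multilinear polynomial of degree at most $m$ in the variables $z_u$, $u>v$. Then
\[
\E_\mu\Bigl(\sum_v\xi_v\,g_v(Z)\Bigr)^2\le(m+1)\sum_v\nrm{g_v}^2\,\E_\mu\xi_v^2 .
\]
\end{lem}
\begin{proof}
Adjoin independent uniform signs $\sigma_u$, and let $\G_u$ be generated by $\F_u$ and $\sigma_1,\ldots,\sigma_u$. Using (\ref{eq:zeta}), define
\begin{equation}\label{eq:Y}
\tilde\zeta_u=\zeta_u+\sigma_u\sqrt{1-\E_\mu[\zeta_u^2\gn\F_{u-1}]},
\qquad
Y_{v,U}=\xi_v\prod_{u\in U}\tilde\zeta_u
\end{equation}
for $U\subseteq\{v+1,\ldots,n\}$. Given $\G_{u-1}$, the variable $\tilde\zeta_u$ has mean $0$ and variance exactly $1$. We claim that
\begin{equation}\label{eq:orth}
\E_\mu Y_{v,U}Y_{v',U'}=\mathbf 1_{\{(v,U)=(v',U')\}}\E_\mu\xi_v^2
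\qquad\text{whenever }|U|=|U'|.
\end{equation}
For empty sets this is the orthogonality of martingale differences. Otherwise let $u=\max(U\cup U')$. Both sets are nonempty, so $u$ exceeds $v$ and $v'$, and all factors other than $\tilde\zeta_u$ are $\G_{u-1}$-measurable. Condition on $\G_{u-1}$. If $u$ lies in just one set, the expectation vanishes. If it lies in both, it can be deleted from both, and we use induction.

Now $\sum_v\xi_vg_v(Z)$ is the conditional expectation, given $X$, of
\[
\sum_{j=0}^m\ \sum_v\sum_{|U|=j}\hat g_v(U)Y_{v,U}.
\]
Apply Jensen's inequality, Cauchy--Schwarz in $j$, and (\ref{eq:orth}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:es}]
Assume $\mu f=0$, and take $\xi_v=\E_\mu[f\gn\F_v]-\E_\mu[f\gn\F_{v-1}]$. Then $f=\sum_v\xi_v$ and $\mu f^2=\sum_v\E_\mu\xi_v^2$. By Lemmas \ref{lem:unity} and \ref{lem:cancel},
\[
\mu f^2=\E_\mu\Bigl[f\sum_v\xi_vR_v(Z)\Bigr]
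+\sum_w\E_\mu\Bigl[\bigl(f-\E_\mu[f\gn X_{-w}]\bigr)\sum_{v\le w}\xi_vG_{v,w}(Z)\Bigr].
\]
By Cauchy--Schwarz and Lemma \ref{lem:orth}, the first term is at most $\frac12\mu f^2$. In the same way the second is at most
\[
\Bigl(\sum_w\E_\mu\Var_\mu(f\gn X_{-w})\Bigr)^{1/2}
\Bigl((m+1)^2\Bigl(\frac4{1-\gamma_*}\Bigr)^m\mu f^2\Bigr)^{1/2}.
\]
Rearranging proves the theorem.
\end{proof}

\section{Entropy}\label{sec:ent}
In this section we assume (\ref{eq:chi}), that $\ekl(p_v)\le\gamma_v$, and that all kernel entries are at least $\beta>0$. By Lemma \ref{lem:coef} we may lower the $\gamma_v$ so that $\gamma_v\le1-\beta$.

\subsection{A block inequality}
Let $\nu$ be any distribution on $\X^n$. For $S\subseteq V$, let $K(S)$ be the relative entropy of the law of $X_S$ under $\nu$ with respect to its law under $\mu$. Put
\[
h_w=\E_\nu\KL{\nu_w}{p_w},\qquad h(S)=\sum_{w\in S}h_w,\qquad e(S)=K(V)-K(V\setminus S).
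\]
By the chain rule, $h(V)=\KL\nu\mu$, and $e(S)$ is the mean relative entropy between the two conditional laws of $X_S$ given $X_{V\setminus S}$. Both $h$ and $e$ increase with $S$.

The following lemma compares the two. Its proof adapts the recursion of \cite{evs} and \cite[Theorem 5]{pw} to a measure $\nu$ that may differ from $\mu$ at every node.

\begin{lem}\label{lem:block}
There is a constant $M=M(D,\chi,\beta)\ge1$ such that, for all $\nu$, all $A\subseteq V$ and all integers $t\ge0$,
\[
\sum_{\ell=0}^th(B_\ell(A))\le(t+1)\,e(B_t(A))+M\,h(B_t(A)).
\]
\end{lem}
\begin{proof}
Take $s$, $\gamma'_w$ and $\cC_w'$ from Lemma \ref{lem:perc}(b), and put $M_0=1+1/(4s\beta^3)$. For distributions $a,q,\pi$ on $\X$ with $q,\pi\ge\beta$, we have
\begin{equation}\label{eq:tri}
\KL a\pi\le M_0\KL aq+(1+s\beta)\KL q\pi .
\end{equation}
Indeed, $\KL a\pi-\KL aq-\KL q\pi$ equals
\[
\sum_y(a(y)-q(y))\log\frac{q(y)}{\pi(y)}\le\frac2\beta\nrm{a-q}\nrm{q-\pi}\le\frac1\beta\sqrt{\KL aq\KL q\pi},
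\]
and (\ref{eq:tri}) follows by the arithmetic--geometric mean inequality.

Let $S$ be nonempty, $w=\max S$, $S'=S\setminus\{w\}$ and $S''=S'\cup\pa(w)$. Since $K(S)\le K(S\cup\pa(w))$, the chain rule and convexity give
\begin{equation}\label{eq:rec1}
K(S)\le K(S'')+h_w.
\end{equation}
Next let $a$ and $\pi$ be the conditional laws of $X_w$ given $X_{S'}$ under $\nu$ and $\mu$, and let $q=\E_\nu[p_w\gn X_{S'}]$. Then $K(S)=K(S')+\E_\nu\KL a\pi$. By joint convexity, $\E_\nu\KL aq\le h_w$. The laws $q$ and $\pi$ are the images under the kernel $p_w$ of the two conditional laws of $X_{\pa(w)}$ given $X_{S'}$. Therefore
\[
\E_\nu\KL q\pi\le\gamma_w(K(S'')-K(S')).
\]
As $(1+s\beta)\gamma_w\le\gamma_w'$, inequality (\ref{eq:tri}) gives
\begin{equation}\label{eq:rec2}
K(S)\le(1-\gamma_w')K(S')+\gamma_w'K(S'')+M_0h_w.
\end{equation}

Fix $B\subseteq V$. Start from $S=V\setminus B$ and repeatedly remove the largest element $w$. If $w\notin B$, use (\ref{eq:rec1}) and pass to $S''$. If $w\in B$, use (\ref{eq:rec2}), and pass to $S''$ or $S'$ according as $w$ is open or closed in the $\gamma'$-percolation. The current set depends only on the states of nodes larger than $w$, so this step reproduces (\ref{eq:rec2}) in expectation.

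The process ends at the empty set. A node $w\in B$ can enter it only if some node of $\cC'_w$ has a child outside $B$. Hence
\[
K(V\setminus B)\le h(V\setminus B)+M_0\sum_{w\in B}h_w\,\P\{\ch(\cC_w')\not\subseteq B\}.
\]
Equivalently,
\[
h(B)\le e(B)+M_0\sum_{w\in B}h_w\,\P\{\ch(\cC_w')\not\subseteq B\}.
\]

Take $B=B_\ell(A)$, and let $d(w)$ be the directed distance from $A$ to $w$. The event above forces $|\cC_w'|\ge\ell-d(w)+1$. Its probabilities, summed over $\ell\ge d(w)$, are thus at most $\E|\cC_w'|\le2\chi$. Summing over $\ell\le t$ proves the lemma with $M=2\chi M_0$.
\end{proof}

In particular, entropy at a node is either detected by a block around it or accompanied by exponentially more entropy downstream.

\begin{cor}\label{cor:growth}
Let $\rho=2M/(2M+1)$. For all $\nu$, $v$ and $t$,
\[
h_v\le\max\bigl\{2\,e(B_t(v)),\ 2M\rho^t\,h(B_t(v))\bigr\}.
\]
\end{cor}
\begin{proof}
Suppose $h_v>2e(B_t(v))$, and put $a_j=\sum_{\ell\le j}h(B_\ell(v))$, so that $a_j\ge(j+1)h_v$. For $j\le t$, Lemma \ref{lem:block} gives $a_j\le a_j/2+Mh(B_j(v))$. Thus $h(B_j(v))\ge a_j/(2M)$, and so $a_j\ge a_{j-1}/\rho$ for $j\ge1$. Since $a_0=h_v$, we get $h(B_t(v))\ge\rho^{-t}h_v/(2M)$.
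\end{proof}

\subsection{Networks with few ancestors}
When the sets $B_t(v)$ do not overlap much, the corollary can simply be summed. This passage from blocks to single sites follows the pattern used on trees in \cite{msw}.

\begin{thm}\label{thm:ent}
Under the assumptions of this section, suppose that for every $t$ each node lies in at most $g(t)$ of the sets $B_t(v)$, where $\log g(t)=o(t)$. Then there is a constant $C=C(D,\chi,\beta,g)$ such that every $\nu$ satisfies
\begin{equation}\label{eq:at}
\KL\nu\mu\le C\sum_{w\in V}e(\{w\}).
\end{equation}
\end{thm}
\begin{proof}
Choose $t$ with $2M\rho^tg(t)\le1/2$. Summing Corollary \ref{cor:growth} over $v$ gives $\KL\nu\mu\le4\sum_ve(B_t(v))$.

For $B=B_t(v)$, the conditional law of $X_B$ under $\mu$ given the other variables has a density with respect to the uniform law that lies in $[1/L,L]$, where $L=L(D,t,\beta)$. The uniform law is a product, so it satisfies (\ref{eq:at}) with constant $1$. By the Holley--Stroock argument \cite{hs}, such a change of measure alters each side by a factor of at most $L$. Hence $e(B)\le L^2\sum_{w\in B}e(\{w\})$, and we may take $C=4L^2g(t)$.
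\end{proof}

Inequality (\ref{eq:at}) is approximate tensorization of entropy. It implies (\ref{eq:es}) by linearization, and (\ref{eq:mcd}) by Herbst's argument.

\section{Gaussian concentration}\label{sec:gauss}
\subsection{Statement of result}
\begin{thm}\label{thm:main}
Let $\mu$ be a Bayesian network in which every node has at most $D$ children and $k$ parents, and all kernel entries are at least $\beta>0$. Suppose that $\gamma(p_v)\le\gamma_v$ for all $v$, and that (\ref{eq:chi}) holds. Then there is a constant $C=C(D,k,\chi,\beta)$ such that every $f$ with bounded differences $c$ satisfies
\[
\log\mu\,e^{f-\mu f}\le C|c|^2 .
\]
For binary networks the hypothesis $\gamma(p_v)\le\gamma_v$ is the same as $\ekl(p_v)\le\gamma_v$.
\end{thm}

Applying the theorem to multiples of $f$ gives
\[
\mu\{|f-\mu f|>t\}\le2\exp\Bigl(-\frac{t^2}{4C|c|^2}\Bigr),
\]
and $\nu f-\mu f\le2|c|\sqrt{C\KL\nu\mu}$ for every $\nu$. By Kantorovich duality and the minimax theorem, the latter is a transportation inequality of Marton's type: some coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies
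\[
\sum_v\P\{X_v\ne Y_v\}^2\le4C\KL\nu\mu.
\]

\subsection{Proof of Theorem \ref{thm:main}}
We may assume $k\ge1$ and, by Lemma \ref{lem:coef}, $\gamma_v\le1-\beta$. The results of Sections \ref{sec:var} and \ref{sec:ent} then all apply. The letter $C$ denotes constants depending only on $D,k,\chi,\beta$.

Put $\Delta=D+k$, and let $\dist$ be the graph distance with directions ignored. Call $c$ \emph{regular} if $0<c_v\le c_0$ for all $v$, and $c_u\le\Delta c_v$ whenever $u$ and $v$ are adjacent. The constant $c_0\le1/2$ will be chosen below.

Until the last step, $f$ has bounded differences $c$, with $c$ regular, and
\[
\nu=\frac{e^f\mu}{\mu\,e^f},\qquad H=\KL\nu\mu .
\]
Our goal is $H\le C|c|^2$. The only property of $\nu$ that we use is that, for every $B\subseteq V$,
\begin{equation}\label{eq:tilt}
e^{-c(B)}\le\frac{\nu(x_B\gn x_{V\setminus B})}{\mu(x_B\gn x_{V\setminus B})}\le e^{c(B)}.
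\end{equation}

Define
\[
\xi_v=\frac{\nu_v(X_v)}{p_v(X_v)}-1,\qquad
s_v=\E_\mu[\xi_v^2\gn\F_{v-1}]=\E_\nu[\xi_v\gn\F_{v-1}],
\]
and
\[
Q=\sum_v\E_\nu s_v,\qquad Q_3=\sum_v\E_\nu s_v^{3/2}.
\]
The $\xi_v$ are martingale differences under $\mu$. We have $|\xi_v|\le\sqrt{s_v/\beta}$ and $s_v\le1/\beta$. By (\ref{eq:div}), $H\le Q$.

We first repeat the variance argument under $\nu$. Orthogonality now fails, but only by terms of third order.

\begin{lem}\label{lem:light}
$Q\le C(|c|^2+Q_3)$, with $C$ independent of $c_0$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:unity},
\begin{equation}\label{eq:Qsplit}
Q=\sum_{v\le w}\E_\nu[\xi_vG_{v,w}(Z)]+\sum_v\E_\nu[\xi_vR_v(Z)].
\end{equation}
It follows from (\ref{eq:zeta}) that $|\zeta_u|\le\beta^{-1/2}$. Hence $|\xi_vG_{v,w}(Z)|\le C\sqrt{s_v}$, and $s_v$ does not depend on $X_w$. Condition on $X_{-w}$, and use Lemma \ref{lem:cancel} and (\ref{eq:tilt}) with $B=\{w\}$. This gives
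\[
|\E_\nu[\xi_vG_{v,w}(Z)]|\le Cc_w\E_\nu\sqrt{s_v}.
\]
Only pairs with $\dist(v,w)\le m$ contribute. By Cauchy--Schwarz, the first sum in (\ref{eq:Qsplit}) is at most $C|c|\sqrt Q$.

For the second sum we use the variables (\ref{eq:Y}), with the signs independent of $X$ under $\nu$ as well. The $\tilde\zeta_u$ are bounded by $2\beta^{-1/2}$. The density of $\nu_u$ with respect to $p_u$ is $1+\xi_u$. So, writing $b_u=\E_\nu[\tilde\zeta_u\gn\G_{u-1}]$, we have
\begin{equation}\label{eq:drift}
|b_u|\le\sqrt{s_u},\qquad\bigl|\E_\nu[\tilde\zeta_u^2\gn\G_{u-1}]-1\bigr|\le\sqrt{s_u/\beta}.
\end{equation}
We claim that, for $|U|=|U'|\le m$,
\begin{equation}\label{eq:approx}
\Bigl|\E_\nu Y_{v,U}Y_{v',U'}-\mathbf 1_{\{(v,U)=(v',U')\}}\E_\nu s_v\Bigr|
\le C\sum_{i\in U\cup U'\cup\{v,v'\}}\E_\nu s_i^{3/2}.
\end{equation}
Follow the induction that proved (\ref{eq:orth}). At the largest index $u$, the expectation either vanished or was unchanged by deleting $u$. By (\ref{eq:drift}), the same now holds up to an error $C\,\E_\nu\sqrt{s_vs_{v'}s_u}$. When both sets are empty, we have
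\[
\E_\nu\xi_v\xi_{v'}=\E_\nu s_v\xi_{v'}\quad(v'<v),
\qquad
\E_\nu\xi_v^2=\E_\nu s_v+\E_\nu\E_\mu[\xi_v^3\gn\F_{v-1}],
\]
so the error is at most $C\,\E_\nu s_v\sqrt{s_{v'}}$. Since $3\sqrt{xyz}\le x^{3/2}+y^{3/2}+z^{3/2}$, the claim follows.

Write the second sum in (\ref{eq:Qsplit}) as $\sum_{j=0}^mT_j$, and define $A_j$, by
\[
T_j=\sum_v\sum_{|U|=j}\hat R_v(U)\,\E_\nu Y_{v,U},
\qquad
A_j=\sum_v\sum_{|U|=j}\hat R_v(U)^2\,\E_\nu s_v .
\]
Lemma \ref{lem:unity} gives $\sum_jA_j\le Q/(4(m+1))$. Since $\E_\nu Y_{v,\emptyset}=\E_\nu s_v$, we have $|T_0|\le\sqrt{QA_0}$. For $j\ge1$, group the terms according to $\max U$:
\[
T_j=\sum_u\E_\nu[b_uW_u],\qquad
W_u=\sum_v\ \sum_{|U|=j,\ \max U=u}\hat R_v(U)\,Y_{v,U\setminus\{u\}}.
\]
Each $W_u$ has at most $C$ nonzero terms. Their coefficients are at most $1$ in absolute value, and their indices lie within distance $2m$ of $u$. So (\ref{eq:approx}) gives $\sum_u\E_\nu W_u^2\le A_j+CQ_3$. By (\ref{eq:drift}), $|T_j|\le\sqrt{Q(A_j+CQ_3)}$.

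Cauchy--Schwarz in $j$ now turns (\ref{eq:Qsplit}) into
\[
Q\le C|c|\sqrt Q+\sqrt Q\,\sqrt{Q/4+CQ_3},
\]
which proves the lemma.
\end{proof}

Call $v$ \emph{heavy} if $s_v>\tau$, and let $\cH$ be the random set of heavy nodes. Then $Q_3\le\sqrt\tau\,Q+\beta^{-3/2}\E_\nu|\cH|$. Fix $\tau=\tau(D,k,\chi,\beta)\in(0,1)$ so small that the first term can be absorbed in Lemma \ref{lem:light}. We obtain
\begin{equation}\label{eq:Hheavy}
H\le C_1\bigl(|c|^2+\E_\nu|\cH|\bigr),
\end{equation}
with $C_1$ independent of $c_0$.

It remains to show that heavy nodes carry a small part of the entropy. We would like to apply Lemma \ref{lem:block} with $A=\cH$, but this set is random, and conditioning on it costs too much. We therefore cover $\cH$ by a set determined by a much sparser subset. The device is in the spirit of the container method of Kleitman and Winston \cite{kw}.

\begin{lem}\label{lem:heavy}
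For every $\delta\in(0,1)$ there is a choice of $c_0=c_0(D,k,\chi,\beta,\delta)$ for which
\[
\beta\tau\,\E_\nu|\cH|\le16\,\delta H+12|c|^2 .
\]
\end{lem}
\begin{proof}
Put $J=\lceil M/\delta\rceil$, and
\[
t_v=\bigl\lceil\sqrt{\log(1/c_v)}\bigr\rceil,\qquad\Gamma_v=B_{t_v}(v).
\]
Choose $c_0$ so small that every integer $t\ge\sqrt{\log(1/c_0)}$ satisfies $t\ge J$ and
\begin{equation}\label{eq:tlarge}
\Delta^{8t+1}e^{-(t-1)^2}\le\frac{\beta\tau}2,\qquad
\frac{\beta\tau}{2M\rho^t}\ge\frac{t^2}\delta,\qquad
(t-1)^2>\frac{t^2}4+\frac{3t}2\log\Delta .
\end{equation}
At most $\Delta^{4t_v+1}$ nodes lie within distance $4t_v$ of $v$, and by regularity each has $c_u\le\Delta^{4t_v}c_v$. Since $c_v\le e^{-(t_v-1)^2}$, the first condition gives
\begin{equation}\label{eq:ball}
c(\{u:\dist(u,v)\le4t_v\})\le\beta\tau/2\le1 .
\end{equation}

\emph{Step 1: a sparse subset of the heavy nodes.}
Scan the nodes in increasing order. Put $v$ in $\cN$ if it is heavy and $\Gamma_v$ is disjoint from $\Gamma_u$ for every $u$ already in $\cN$. The event $\{v\in\cN\}$ belongs to $\F_{v-1}$.

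Condition on $\F_{v-1}$, and suppose that $v$ is heavy. The conditioned $\mu$ is a network on $\{v,\ldots,n\}$ satisfying the same hypotheses, so Corollary \ref{cor:growth} applies to the conditioned measures. For them, $h_v=\KL{\nu_v}{p_v}>\beta\tau$ by (\ref{eq:div}), while $e(\Gamma_v)\le\beta\tau/2$ by (\ref{eq:tilt}) and (\ref{eq:ball}). Therefore
\[
\E_\nu\Bigl[\sum_{w\in\Gamma_v}\KL{\nu_w}{p_w}\Bigm|\F_{v-1}\Bigr]\ge\frac{\beta\tau}{2M\rho^{t_v}}\ge\frac{t_v^2}\delta .
\]
Multiply by the indicator of $v\in\cN$, sum over $v$, and take expectations. The sets $\Gamma_v$, $v\in\cN$, are disjoint, so
\begin{equation}\label{eq:net}
\E_\nu|\cN|\le\E_\nu\sum_{v\in\cN}t_v^2\le\delta H .
\end{equation}
Let $I$ be the Shannon entropy of $\cN$ under $\nu$. It is at most the cross entropy against a random set containing each $v$ independently with probability $c_v^2$. Thus
\begin{equation}\label{eq:shannon}
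I\le\E_\nu\sum_{v\in\cN}\log\frac1{c_v^2}+\sum_v\log\frac1{1-c_v^2}\le2\delta H+2|c|^2 .
\end{equation}

\emph{Step 2: covering the heavy nodes.}
If $u$ is heavy, then $\Gamma_u$ meets $\Gamma_v$ for some $v\in\cN$, possibly $v=u$. So $\dist(u,v)\le t_u+t_v$, and regularity gives
\[
(t_u-1)^2\le t_v^2+(t_u+t_v)\log\Delta.
\]
The last condition in (\ref{eq:tlarge}), with $t=t_u$, now forces $t_u\le2t_v$. Consequently $\cH\subseteq A(\cN)$, where
\[
A(N)=\bigcup_{v\in N}\{u:\dist(u,v)\le3t_v\}.
\]
Since $J\le t_v$, (\ref{eq:ball}) gives $c(B_J(A(N)))\le|N|$.

\emph{Step 3: conditioning on the cover.}
For each possible value $N$ of $\cN$, put
\[
\nu^N=\nu(\cdot\gn\cN=N),\qquad I_N=\KL{\nu^N}\nu=-\log\nu\{\cN=N\}.
\]
Let $h^N$ and $e^N$ be the quantities of Section \ref{sec:ent} for $\nu^N$. By the chain rule and (\ref{eq:tilt}), $e^N(B)\le I_N+c(B)$ for every $B$. Apply Lemma \ref{lem:block} to $\nu^N$, with $A=A(N)$ and $t=J$, and divide by $J+1$. This gives
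\begin{equation}\label{eq:condblock}
h^N(A(N))\le I_N+|N|+\delta\KL{\nu^N}\mu .
\end{equation}
By (\ref{eq:div}), the triangle inequality and Pinsker's inequality, $\nu^N$-almost surely
\[
\frac\beta2\,s_v\le\nrm{\nu_v-p_v}^2\le\KL{\nu_v^N}{p_v}+\KL{\nu^N_v}{\nu_v}.
\]
Sum over $v\in A(N)$ and integrate against $\nu^N$. By the chain rule, the last terms contribute at most $I_N$. Step 2 and (\ref{eq:condblock}) then give
\[
\frac{\beta\tau}2\,\E_{\nu^N}|\cH|\le2I_N+|N|+\delta\KL{\nu^N}\mu .
\]
Finally, average over $N$. The mean of $I_N$ is $I$, and the mean of $\KL{\nu^N}\mu$ is $H+I$. By (\ref{eq:net}) and (\ref{eq:shannon}),
\[
\frac{\beta\tau}2\,\E_\nu|\cH|\le3I+2\delta H\le8\delta H+6|c|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\delta$ with $16C_1\delta\le\beta\tau/2$, and take $c_0$ from Lemma \ref{lem:heavy}. Together with (\ref{eq:Hheavy}), that lemma gives $H\le C|c|^2$ whenever $c$ is regular.

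For $0<\lambda\le1$ the vector $\lambda c$ is also regular. So the measure $\nu^{(\lambda)}$ proportional to $e^{\lambda f}\mu$ has $\KL{\nu^{(\lambda)}}\mu\le C\lambda^2|c|^2$. Herbst's identity gives
\[
\log\mu\,e^{f-\mu f}=\int_0^1\frac{\KL{\nu^{(\lambda)}}\mu}{\lambda^2}\,d\lambda\le C|c|^2 .
\]

Next suppose only that $0<c_v\le c_0$ for all $v$. The vector $\bar c_v=\max_u\Delta^{-\dist(u,v)}c_u$ is regular and dominates $c$. Moreover
\[
|\bar c|^2\le\sum_uc_u^2\sum_{j\ge0}\Delta^j\Delta^{-2j}\le2|c|^2,
\]
so the bound holds with $2C$. Zero entries of $c$ are covered by a limit.

For general $c$, obtain $f'$ from $f$ by fixing the values of the coordinates with $c_v>c_0$. The preceding case applies to $f'$, and
\[
\sup|f-f'|\le\sum_{v:\,c_v>c_0}c_v\le|c|^2/c_0.
\]
The theorem follows, with constant $2C+2/c_0$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
Condition (\ref{eq:ks}) cannot be relaxed, by a classical computation \cite{ks,shriver}. Take a complete $D$-ary tree of depth $t$ in which each gate copies its parent. Put $\theta=1-2\eps$, and let $f$ be the sum of $(-1)^{X_v}$ over the leaves, so that $|c|^2=4D^t$. Revealing level $j$ contributes $(1-\theta^2)D^j(D\theta)^{2(t-j)}$ to the variance. If $D\theta^2\ge1$, then $\Var_\mu f\ge(1-\theta^2)tD^t$. So neither (\ref{eq:mcd}) nor (\ref{eq:es}) holds uniformly in $t$.

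For the Efron--Stein inequality the percolation condition is necessary on every graph.

\begin{prop}\label{prop:lower}
Fix the graph and the numbers $\gamma_u$. If (\ref{eq:es}) holds with constant $C$ for all binary networks on this graph with $\ekl(p_u)\le\gamma_u$, then $C\ge\max_v\E|\cC_v|/(D+1)$.
\end{prop}
\begin{proof}
Let $X_v$ be a fair coin that ignores its parents. For $u\ne v$, let $X_u=1$ with probability $\gamma_u$ if some parent equals $1$, and with probability $a$ otherwise. For small $a>0$ this network is admissible, by Lemma \ref{lem:coef}. Both sides of (\ref{eq:es}) are continuous in $\mu$, so we may let $a=0$.

The set of ones is then either empty or distributed as $\cC_v$, each with probability $1/2$. For $f=\sum_uX_u$, conditioning on $X_v$ gives $\Var f\ge(\E|\cC_v|)^2/4$. On the other hand, $\Var(f\gn X_{-w})\le1/4$, and this variance vanishes unless $w=v$ or some parent of $w$ equals $1$. So the sum in (\ref{eq:es}) is at most $(D+1)\E|\cC_v|/4$.
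\end{proof}

Thus, for given $D$ and $\gamma_*$, the worst Efron–Stein constant over binary networks is bounded along a family of graphs if and only if the expected cluster size is.

Finally, the growth assumption in Theorem \ref{thm:ent} cannot be dropped.

\begin{prop}\label{prop:nolsi}
For every large $D$ there are noisy circuits with $k=D$ and $D(1-2\eps)^2=1/4$ for which the best constant in (\ref{eq:at}) is arbitrarily large.
\end{prop}
\begin{proof}
Let $b$ be a positive integer and $W=D^2b$. Join two sets of $W$ nodes by $D$ independent uniform perfect matchings. Fix a set $S$ of $b$ nodes on the first side, and expose its $Db$ edges one at a time. Each lands on an already visited node with conditional probability at most $Db/(W-b)\le2/D$. The probability that some $S$ has at least $Db/4$ such repeats is therefore at most
\[
(eD^2)^b\,2^{Db}(2/D)^{Db/4},
\]
which is less than $1$ for large $D$. Fix matchings for which no $S$ does. Then for every $S$ of size $b$, at least $Db/2$ nodes receive exactly one edge from $S$.

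Take $L$ layers of $W$ nodes, with consecutive layers joined by these matchings. Each gate computes the parity of its inputs, counted with multiplicity. Put $\theta=1-2\eps=1/(2\sqrt D)$. Let $\nu$ be $\mu$ conditioned on every layer containing at most $b$ ones. Given the previous layers, the bits of a layer are independent under $\mu$, and each is $1$ with probability at least $1/4$. Hoeffding's inequality gives $\KL\nu\mu\ge LW/32$.

Suppose $x$ is in the support of $\nu$ and has exactly $b$ ones in a layer $i<L$. Set this layer to zero. The result is still in the support. The number of failed gates in layer $i$ rises by at most $b$. In layer $i+1$ it falls from at least $Db/2-b$ to at most $b$. Since $\eps/(1-\eps)\le e^{-2\theta}$, we get, for large $D$,
\[
\nu\{\text{layer $i$ has exactly $b$ ones}\}\le\binom Wb e^{-\theta(D-6)b}\le2^{-b}.
\]
The conditional laws of $X_w$ given $X_{-w}$ under $\nu$ and $\mu$ agree unless the rest of its layer has exactly $b$ ones. Their relative entropy is always at most a constant $C_D$. Hence
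\[
\sum_we(\{w\})\le C_DW(1+L2^{-b}).
\]
This is $o(LW)$ as $L$ and $b$ tend to infinity.
\end{proof}

Two questions remain open. For alphabets with three or more letters, we do not know whether $\gamma$ can be replaced by $\ekl$ in Theorems \ref{thm:es} and \ref{thm:main}. Also, our constants grow at least exponentially in $\chi$, whereas Proposition \ref{prop:lower} gives only a linear lower bound.

\end{document}
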